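\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\scrQ}{\mathscr{Q}}
\newcommand{\scrP}{\mathscr{P}}
\newcommand{\scrO}{\mathscr{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Conn}{Conn}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{Deterministic volume approximation for\\ boolean quadric relaxations of arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Skipper showed that the volume of the standard relaxation $\scrQ(G)$ of the boolean quadric polytope can be calculated in polynomial time when the graph $G$ has bounded treewidth. For general graphs, exact calculation has since been proved \#P-hard. We remove the hypothesis on $G$ at the price of an arbitrarily small relative error. Specifically, we give a deterministic algorithm that, for every $n$-vertex graph $G$, finds $\vol(\scrQ(G))$ to within a factor $1\pm\eps$ in time polynomial in $n$ and $1/\eps$. There is no restriction on treewidth, degrees or density. To do this, we (i) express the volume as a value of a polynomial having no zeros in a fixed neighborhood of $[0,1]$, (ii) evaluate this polynomial near the origin without enumerating subgraphs, and (iii) interpolate. The same algorithm approximately counts the linear extensions of the incidence poset of any graph.
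\end{abstract}

\noindent\emph{Keywords:} volume, boolean quadric polytope, order polytope, counting linear extensions, deterministic approximation, zero-free region

\noindent\emph{MSC:} 52B11, 52A38, 68W25, 90C27

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be a simple graph on $V:=\{1,2,\ldots,n\}$, and put $m:=|E|$ and $d:=n+m$. The extreme points of the \emph{boolean quadric polytope} $\scrP(G)\subset\mathbb{R}^d$ are the 0/1 vectors $(x,y)$ having $y_{uv}=x_ux_v$ for all $uv\in E$ (see \cite{Padberg}). Linearizing each product separately gives the relaxation $\scrQ(G)$, which is cut from $[0,1]^d$ by
\[
y_{uv}\le x_u,\qquad y_{uv}\le x_v,\qquad x_u+x_v\le 1+y_{uv}\qquad (uv\in E).
\]
Without the inequalities of the last kind, we get the \emph{order polytope} $\scrO(G)$ of the \emph{incidence poset} of $G$, in which each edge lies below its two ends.

Volume was proposed as a yardstick for relaxations by Lee and Morris \cite{LM}. Ko, Lee and Steingr\'{\i}msson \cite{KLS} found $\vol(\scrQ(K_n))$. Lee and Skipper \cite{LS} found formulae for stars, paths and cycles. Using \cite{Kangas}, they also proved that $\vol(\scrO(G))$ and $\vol(\scrQ(G))$ can be calculated in polynomial time on every class of graphs of bounded treewidth. Recently, Lee \cite{Lee} gave a faster algorithm for series-parallel graphs, and he calculated $\vol(\scrP(G))$ for them as well. No exact algorithm of this kind can be expected for all graphs, because Dittmer and Pak \cite{DP} proved that counting the linear extensions of incidence posets, an equivalent problem, is \#P-complete.

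For a general graph, the known polynomial-time approximation schemes are randomized (see \cite{DFK} and \cite{KK}). Deterministic volume approximation for polytopes of graphs was taken up by Gamarnik and Smedira \cite{GS}, who gave a quasi-polynomial algorithm for a truncation of the fractional stable-set polytope. Bencs and Regts \cite{BR} achieved polynomial time, and Guo and N \cite{GN} did so for a truncation of the fractional matching polytope. These results are for graphs of bounded degree, and they rely on the truncation.

We prove (Theorem \ref{thm:main}) that \emph{for every graph $G$, the volumes of $\scrQ(G)$ and $\scrO(G)$ can be calculated deterministically, to within a factor $1\pm\eps$, in time polynomial in $n$ and $1/\eps$}. So the treewidth hypothesis in the theorem of Lee and Skipper is needed only for exactness. To our knowledge, no deterministic scheme of this kind has appeared before. The result is one of complexity: the exponent in the running time is an absolute constant, but a very large one.

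Our framework is the interpolation method of Barvinok \cite{Barvinok}. Its usual polynomial-time implementation, due to Patel and Regts \cite{PR}, lists connected subgraphs of logarithmic size, and so it needs bounded degree. Yin and Zhang \cite{YZ} recently removed degree bounds for the hard-core and Ising models and for colorings. They first treat a high-temperature regime and then extrapolate through a zero-free region, and our proof has the same two stages. Those models are discrete, and their parameters are restricted in terms of the maximum degree. Here there is no parameter to restrict, the variables are continuous, and adjacent variables can live on very different scales. We therefore establish both stages directly.

The paper is arranged as follows. In \S\ref{sec:order}, we attach a scale to each vertex, and we define a polynomial $Z$ with $Z(1)=\vol(\scrO(G))$. In \S\ref{sec:zeros}, we exclude zeros of $Z$ near $[\zeta,1]$, for each fixed $\zeta>0$. In \S\ref{sec:polymers}, we develop a convergent expansion near $0$. In \S\ref{sec:ct}, we evaluate this expansion in polynomial time. In \S\ref{sec:interp}, we deduce the main theorem. In \S\ref{sec:future}, we list some open questions.

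We write $u\sim v$ when $uv\in E$, and $E(B)$ for the set of edges inside $B\subset V$. The bracket $[\,\cdot\,]$ around a statement is its 0/1 truth value, and $x_+:=\max\{x,0\}$. Constants implied by $O(\cdot)$ are absolute.

\section{Order polytopes}\label{sec:order}

Let $\ext(G)$ be the number of linear extensions of the incidence poset of $G$. Our starting point is the following identity, which builds on \cite{Stanley} and \cite{KLS}.

\begin{thm}[Lee and Skipper \cite{LS}]\label{thm:LS}
For every simple graph $G$,
\[
\vol(\scrQ(G))=\frac{\vol(\scrO(G))}{2^m}=\frac{\ext(G)}{2^m\,d!}.
\]
\end{thm}

In $\scrO(G)$, each $y_{uv}$ ranges over an interval of length $\min\{x_u,x_v\}$. Substituting $x_v=e^{-t_v}$, we get
\[
\vol(\scrO(G))=\int_{[0,\infty)^V}e^{-H(t)}\,dt,\qquad H(t):=\sum_{v\in V}t_v+\sum_{uv\in E}\max\{t_u,t_v\}.
\]
The typical size of $t_v$ is not determined by the degree of $v$. It is of order $1/n$ in $K_n$, but of order $1/\sqrt n$ at the center of a star. The numbers $1/a_v$ in the next lemma serve as our estimates for it.

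\begin{lem}\label{lem:scales}
In polynomial time, we can find powers of two $a_v$, with $1\le a_v<2n$, such that
\[
b_v\le a_v\le 4b_v,\qquad\text{where } b_v:=1+\sum_{u\sim v}\min\{1,a_u/a_v\}.
\]
\end{lem}

\begin{proof}
Start with all $a_v=1$. While some $v$ has $a_v<b_v$, double $a_v$. Because $b_v\le n$, we always have $a_v<2n$, so there are $O(n\log 2n)$ steps. A step at $v$ at most halves $b_v$, and it decreases no other $b_u$. Hence the inequalities $a_u\le4b_u$ persist.
\end{proof}

We fix the constants and thresholds
\[
R:=2^{12},\qquad c:=R^{-3},\qquad z_0:=c^2/33,\qquad \sigma_v:=c/a_v .
\]
For $z\in\mathbb{C}$, let $w_v(t):=1$ for $t<\sigma_v$ and $w_v(t):=z$ for $t\ge\sigma_v$, and define
\[
Z(z):=\int_{[0,\infty)^V}e^{-H(t)}\prod_{v\in V}w_v(t_v)\,dt .
\]
This is a polynomial of degree at most $n$, with $Z(0)>0$ and $Z(1)=\vol(\scrO(G))$.

\section{Zeros}\label{sec:zeros}

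Fix $\zeta\in(0,1]$. We derive a recursion for marginal distributions, show that it contracts for $z\in[\zeta,1]$, and then perturb $z$. Such recursions are the basis of the correlation-decay method (see \cite{Weitz}, and \cite{GS} for volumes). Passing from contraction to the absence of zeros is an idea from \cite{PetersRegts} and \cite{LSS}.

A \emph{pinning} $A$ assigns values $A_u\in[0,\infty)$ to some of the vertices, and the others are \emph{free}. Let $Z^A$ be the integral of $e^{-H(t)}\prod_{v\text{ free}}w_v(t_v)$ over the free variables, with $t_u=A_u$ for pinned $u$. If $Z^A\ne0$ and $v$ is free, let $F_v(s;A)$ be the part of this integral having $t_v\le s$, divided by $Z^A$. For pinned $v$, let $F_v(s;A):=[A_v\le s]$.

Let $v$ be free, and let $A+(v,r)$ be the extension of $A$ that pins $v$ at $r$. Suppose that $Z^{A+(v,r)}\ne0$ for all $r\ge0$, and put
\[
f_u(r):=F_u(r;A+(v,r)),\qquad g(r):=1+\sum_{u\sim v}f_u(r),\qquad \Gamma(t):=\int_0^tg(r)\,dr .
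\]
The function $r\mapsto Z^{A+(v,r)}$ is Lipschitz, with derivative $-g(r)Z^{A+(v,r)}$ almost everywhere. Therefore
\begin{equation}\label{eq:ZA}
Z^A=Z^{A+(v,0)}\int_0^\infty w_v(t)e^{-\Gamma(t)}\,dt,
\end{equation}
and, when this is nonzero,
\begin{equation}\label{eq:rec}
F_v(s;A)=\cF_v[g](s):=\frac{\int_0^s w_v(t)e^{-\Gamma(t)}\,dt}{\int_0^\infty w_v(t)e^{-\Gamma(t)}\,dt}.
\end{equation}

In the next three lemmas, $z\in[\zeta,1]$, so $w_v$ is positive and nonincreasing. Given $F=\cF_v[g]$, we write $\Lambda:=-\log(1-F)$, and $\tau$ denotes a random variable with distribution function $F$. Note that $\Lambda(\tau)$ is exponential with mean $1$.

\begin{lem}\label{lem:op}
Let $g,\hat g:[0,\infty)\to[1,\infty)$ be bounded and measurable.
\begin{itemize}
\item[(i)] If $\Delta\ge0$ and $\hat g(r+\Delta)\ge g(r)$ for all $r$, then $\cF_v[\hat g](s+\Delta)\ge\cF_v[g](s)$ for all $s$.
\item[(ii)] If $g$ is nondecreasing, then $g\le\Lambda'$ almost everywhere, and $\cF_v[2g]\le2\cF_v[g]$.
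\end{itemize}
\end{lem}

\begin{proof}
We have
\[
\frac{F(s)}{1-F(s)}=\frac{\int_0^sw_v(t)\exp\bigl(\int_t^sg\bigr)\,dt}{\int_s^\infty w_v(t)\exp\bigl(-\int_s^tg\bigr)\,dt}.
\]
Replace $(g,s)$ by $(\hat g,s+\Delta)$. The numerator does not decrease, because $\int_t^{s+\Delta}\hat g\ge\int_t^sg$ for $t\le s$. The denominator becomes $\int_s^\infty w_v(t+\Delta)\exp(-\int_{s+\Delta}^{t+\Delta}\hat g)\,dt$, so it does not increase. This proves (i).

For nondecreasing $g$,
\[
\frac1{\Lambda'(s)}=\int_s^\infty\frac{w_v(t)}{w_v(s)}\exp\Bigl(-\int_s^tg\Bigr)dt\le\frac1{g(s)}.
\]
Hence $\Gamma\le\Lambda$, and
\[
\cF_v[2g](s)=\frac{\Ex\bigl([\tau\le s]\,e^{-\Gamma(\tau)}\bigr)}{\Ex\, e^{-\Gamma(\tau)}}\le\frac{F(s)}{\Ex\, e^{-\Lambda(\tau)}}=2F(s).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:growth}
For every pinning $A$, free vertex $v$, and $u\sim v$, the function $f_u$ is nondecreasing. If $u$ is free and $f_u(t)\le1/2$, then $f_u(\zeta t/8)\le f_u(t)/2$.
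\end{lem}

\begin{proof}
Let $A$ and $\hat A$ be any two pinnings of the same set of vertices. We prove two claims by induction on the number of free vertices. Both are immediate when $v$ is pinned.

First, \emph{if $\Delta\ge0$ and $\hat A\le A+\Delta$ coordinatewise, then $F_v(s+\Delta;\hat A)\ge F_v(s;A)$ for all $v$ and $s$.} For free $v$, apply the inductive hypothesis to $A+(v,r)$ and $\hat A+(v,r+\Delta)$. It gives $\hat g(r+\Delta)\ge g(r)$, and Lemma \ref{lem:op}(i) finishes the step. Applied to $A+(v,r)$ and $A+(v,r+\Delta)$, this claim shows that every $f_u$, and hence every $g$, is nondecreasing.

Second, \emph{if $A$ and $\hat A$ differ only at the vertex $x$, then $F_v(s;\hat A)\le2F_v(s;A)$ for all $v\ne x$ and all $s$.} For free $v$, the inductive hypothesis gives
\[
\hat g\le 2+2\sum_{u\sim v,\ u\ne x}f_u\le2g,
\]
and Lemma \ref{lem:op} gives $\cF_v[\hat g]\le\cF_v[2g]\le2\cF_v[g]$.

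Now let $u$ be free, and let $F:=F_u(\,\cdot\,;A+(v,t))$, so that $F(t)=f_u(t)\le1/2$. In the representation \eqref{eq:rec} of this $F$, we have $\Gamma(t)\le\Lambda(t)\le\log2$. So its density varies by a factor of at most $2/\zeta$ on $[0,t]$, whence $F(\zeta t/8)\le F(t)/4$. By the second claim, $f_u(\zeta t/8)\le2F(\zeta t/8)\le f_u(t)/2$.
\end{proof}

We measure an error in a probability $x$ relative to $\psi(x):=x-x^2/2$. On $[0,1]$, the function $\psi$ is increasing, and $x/2\le\psi(x)\le x$. We will use Hoeffding's covariance identity: for a Lipschitz function $D$,
\begin{equation}\label{eq:hoeff}
\Cov\bigl([\tau>s],D(\tau)\bigr)=\int_0^\infty D'(r)\,F(\min\{r,s\})\bigl(1-F(\max\{r,s\})\bigr)\,dr .
\end{equation}
It follows on writing $D(\tau)=D(0)+\int_0^\infty D'(r)[\tau>r]\,dr$.

\begin{lem}\label{lem:contract}
Let $v$ be free, $F:=F_v(\,\cdot\,;A)$, and $\kappa:=\zeta/16$. Define
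\[
\Psi(t):=\int_0^t\sum_{u\sim v,\ u\text{ free}}\psi(f_u(r))\,dr .
\]
Then $0\le\Psi'\le\Lambda'$ almost everywhere, and for all $s$,
\[
\Cov\bigl([\tau>s],\Psi(\tau)\bigr)\le(1-\kappa^2/6)\,\psi(F(s)).
\]
\end{lem}

\begin{proof}
The first assertion holds because $\Psi'\le g\le\Lambda'$. Next, for free $u\sim v$,
\[
\int_0^t\psi(f_u(r))\,dr\le(1-\kappa)\,t f_u(t).
\]
When $f_u(t)\le1/2$, this follows from Lemma \ref{lem:growth}. Otherwise, it follows from $\psi(f_u(r))\le\psi(f_u(t))\le\frac34f_u(t)$ for $r\le t$. Thus $\Psi(t)\le(1-\kappa)tg(t)$. Also $\Ex(\tau g(\tau))\le1$, because
\[
\int_0^\infty w_v(t)\bigl(1-tg(t)\bigr)e^{-\Gamma(t)}\,dt=\int_0^\infty w_v(t)\bigl(te^{-\Gamma(t)}\bigr)'\,dt=(1-z)\sigma_ve^{-\Gamma(\sigma_v)}\ge0 .
\]
Put $x:=F(s)$. The covariance equals $x\,\Ex\Psi(\tau)-\Ex([\tau\le s]\Psi(\tau))$, so it is at most $(1-\kappa)x$. If $x\le\kappa$, this is at most $(1-\kappa/2)\psi(x)$, which suffices. If $x>\kappa$, we use \eqref{eq:hoeff} to bound the covariance by
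\[
\Cov\bigl([\tau>s],\Lambda(\tau)\bigr)=-(1-x)\log(1-x)\le\psi(x)-x^3/6\le(1-\kappa^2/6)\psi(x).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:zeros}
For each $\zeta\in(0,1]$, there is an open neighborhood of $[\zeta,1]$ in $\mathbb{C}$, independent of $G$, on which $Z$ has no zero.
\end{thm}

\begin{proof}
Let $z\in[\zeta,1]$ and $\tilde z:=ze^{\xi}$, with $|\xi|<\theta^2$. Here $\theta\in(0,1/4]$ will depend only on $\zeta$. A tilde marks quantities evaluated at $\tilde z$. We show, by induction on the number of free vertices, that $\tilde Z^A\ne0$ and
\begin{equation}\label{eq:ind}
|\tilde F_v(s;A)-F_v(s;A)|\le\theta\,\psi(F_v(s;A))\quad\text{for all free $v$ and all $s$.}
\end{equation}
The empty pinning then gives the theorem. With no free vertices, $\tilde Z^A=e^{-H(A)}\ne0$.

Let $v$ be free, and let $F,\Lambda,\tau,\Psi$ be as in Lemma \ref{lem:contract}, at the real point $z$. Put $D:=\tilde\Gamma-\Gamma$. Pinned neighbors contribute equally to $\tilde g$ and $g$. So the inductive hypothesis gives $|D'|\le\theta\Psi'$, and hence $|D|\le\theta\Lambda$. Let $Y(t):=\xi[t\ge\sigma_v]-D(t)$. By \eqref{eq:ZA}, $\tilde Z^A$ is a nonzero multiple of $\Ex\, e^{Y(\tau)}$. Because $|Y|\le\theta(1+\Lambda)$, we can write
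\[
e^Y=1-D+\mathcal{E},\qquad|\mathcal{E}|\le\theta^2+\tfrac12|Y|^2e^{|Y|}\le C\theta^2e^{\Lambda/2},
\]
with an absolute constant $C$. Now $\Ex\, e^{\Lambda(\tau)/2}=2$, so $|\Ex\, e^{Y(\tau)}-1|\le\theta+2C\theta^2$. For small $\theta$, this gives $\tilde Z^A\neq0$, and \eqref{eq:rec} gives
\[
\tilde F(s)-F(s)=\frac{\Cov\bigl([\tau\le s],e^{Y(\tau)}\bigr)}{\Ex\, e^{Y(\tau)}}.
\]
By \eqref{eq:hoeff} and Lemma \ref{lem:contract}, the term $D$ contributes at most $\theta(1-\kappa^2/6)\psi(F(s))$ to the modulus of the numerator. Because $\Lambda$ is increasing, $\Ex([\tau\le s]e^{\Lambda(\tau)/2})\le2F(s)$. So $\mathcal{E}$ contributes at most $4C\theta^2F(s)\le8C\theta^2\psi(F(s))$. Altogether,
\[
|\tilde F(s)-F(s)|\le\frac{1-\kappa^2/6+8C\theta}{1-\theta-2C\theta^2}\;\theta\,\psi(F(s)),
\]
and \eqref{eq:ind} follows when $\theta$ is small enough in terms of $\kappa$.
\end{proof}

\section{Polymers}\label{sec:polymers}

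We turn to the disc $|z|\le z_0$. There, each $t_v$ is nearly uniform on $[0,\sigma_v)$, and we expand around this product distribution. It is convenient to discretize first.

Let $N\ge2n$ be a power of two. Put $h:=c/N$ and $N_v:=N/a_v$, so that $\sigma_v=hN_v$. We restrict $t_v$ to the values $hk$, with $k\in\{0,1,\ldots,N^2-1\}$. Define vectors, indexed by $i\in\{1,\ldots,N^2\}$, by
\[
p_v(i):=\min\{1,i/N_v\},\qquad\eta_{v,k}(i):=[k<i]-p_v(i).
\]
The entries of $\eta_{v,k}$ lie in $[-1,1]$, and $\eta_{v,k}(i)=-[i\le k]$ for $i>N_v$. Moreover,
\begin{equation}\label{eq:center}
\sum_{k<N_v}\eta_{v,k}=0 .
\end{equation}
Let
\[
U_v(k):=h\sum_{i=1}^k\Bigl(1+\sum_{u\sim v}p_u(i)\Bigr),\qquad J_{uv}(k,k'):=h\langle\eta_{u,k},\eta_{v,k'}\rangle .
\]
Substituting $[k<i]=\eta_{v,k}(i)+p_v(i)$ into $\max\{k,k'\}=N^2-\sum_i[k<i][k'<i]$, we get, for $\mathbf{k}=(k_v)_{v\in V}$,
\begin{equation}\label{eq:split}
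-H(h\mathbf{k})=C_0-\sum_{v\in V}U_v(k_v)+\sum_{uv\in E}J_{uv}(k_u,k_v),\qquad C_0:=-\sum_{uv\in E}J_{uv}(0,0).
\end{equation}
Choose rationals $\pi_v(k)\in[e^{-U_v(k)-h},e^{-U_v(k)}]$, of bit length polynomial in $N$, and define
\[
Z_N(z):=h^ne^{C_0}\sum_{\mathbf{k}}\ \prod_{v\in V}w_v(hk_v)\pi_v(k_v)\prod_{uv\in E}e^{J_{uv}(k_u,k_v)}.
\]

\begin{lem}\label{lem:grid}
For $z\in[0,1]$, we have $(1-ne^{-cN})e^{-nh}Z(z)\le Z_N(z)\le e^{dh}Z(z)$.
\end{lem}

\begin{proof}
On the cell $h\mathbf{k}+[0,h)^V$, each $w_v$ is constant, and $0\le H(t)-H(h\mathbf{k})\le dh$. The cells cover $[0,cN)^V$. Increasing $t_v$ by $cN$ multiplies the integrand of $Z$ by at most $e^{-cN}$, so the region $t_v\ge cN$ contributes at most $e^{-cN}Z(z)$. Finally, by \eqref{eq:split}, the rounding of the $\pi_v(k)$ contributes a factor in $[e^{-nh},1]$.
\end{proof}

Orient each edge toward its end of larger $a$-value, breaking ties arbitrarily. If $v\to u$, then $N_u\le N_v$. By Lemma \ref{lem:scales}, the out-degree of $v$ is at most $b_v-1<a_v$. Also let
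\[
\Pi_v:=\sum_kw_v(hk)\pi_v(k),\qquad\nu_v(k):=w_v(hk)\pi_v(k)/\Pi_v .
\]

\begin{lem}\label{lem:est}
\leavevmode
\begin{itemize}
\item[(i)] $U_v(k)\le c$ for $k\le N_v$, and $U_v(k)\ge\frac c4(k/N_v-1)$ for all $k$.
\item[(ii)] We can write $J_{uv}=J_{uv}^-+J_{uv}^+$, where $J^+_{uv}(k_u,k_v)=0$ unless $k_u\ge N_u$ and $k_v\ge N_v$, and where, for all $B\subset V$ and all $\mathbf{k}$,
\[
\sum_{uv\in E(B)}|J^-_{uv}|\le c|B|,\qquad\sum_{uv\in E(B)}|J^+_{uv}|\le\frac12\sum_{v\in B}U_v(k_v).
\]
\item[(iii)] Suppose that each $\mu_u$ is a nonnegative measure of total mass at most $M$, with $\mu_u(k')\le M/N_u$ for $k'<N_u$. Then, for all $v$ and $k$,
\[
\sum_{u\sim v}\sum_{k'}\mu_u(k')\,|J_{vu}(k,k')|\le2M\max\{c,U_v(k)\}.
\]
\item[(iv)] If $|z|\le z_0$, then $\Pi_v\ne0$,
\[
\Bigl|\nu_v(k)-\frac1{N_v}\Bigr|\le\frac1{RN_v}\ \text{ for }k<N_v,\qquad\text{and}\qquad\sum_{k\ge N_v}|\nu_v(k)|e^{7U_v(k)/8}\le\frac1R .
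\]
\end{itemize}
\end{lem}

\begin{proof}
(i) The summand in $U_v$ is nondecreasing in $i$, and it equals $b_v$ at $i=N_v$. Also $hN_vb_v=cb_v/a_v\in[c/4,c]$.

(ii) For $v\to u$, let $J^-_{uv}$ collect the terms with $i\le N_v$. Then $|J^-_{uv}|\le\sigma_v$, and these bounds total at most $c$ over the edges leaving $v$. The rest is
\[
J^+_{uv}=h(\min\{k_u,k_v\}-N_v)_+\le\tfrac h2(k_v-N_u)_++\tfrac h2(k_u-N_v)_+ .
\]
Now use $h\sum_{u\sim v}(k-N_u)_+\le U_v(k)$.

(iii) For each $i$,
\[
\sum_{k'}\mu_u(k')|\eta_{u,k'}(i)|\le\mu_u\{k':k'<i\}+Mp_u(i)\le2Mp_u(i).
\]
The vector $\eta_{v,k}$ vanishes beyond the index $\max\{k,N_v\}$. So the sum is at most $2MU_v(\max\{k,N_v\})$.

(iv) By (i), $\sum_{k\ge N_v}e^{-U_v(k)/8}\le1+32N_v/c\le33N_v/c$. Hence
\[
\sum_{k\ge N_v}|z|\pi_v(k)e^{7U_v(k)/8}\le cN_v .
\]
For $k<N_v$, we have $\pi_v(k)\in[1-2c,1]$. So $\Pi_v/N_v$ is within $3c$ of $1$, and within $3c$ of each such $\pi_v(k)$. Both bounds follow, because $3c/(1-3c)\le1/R$.
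\end{proof}

A \emph{polymer} is a set $B\subset V$, with $|B|\ge2$, that induces a connected subgraph. For numbers $J=(J_{uv})$, let $\Conn_B(J)$ be the sum of $\prod_{uv\in E'}(e^{J_{uv}}-1)$ over all $E'\subset E(B)$ such that $(B,E')$ is connected. We introduce a variable $\lambda$, which will govern truncation. Put $\ell_v(k):=1+\lfloor k/N_v\rfloor$ and
\[
w(B):=\sum_{(k_v)_{v\in B}}\ \prod_{v\in B}\nu_v(k_v)\lambda^{\ell_v(k_v)}\cdot\Conn_B\bigl((\lambda J_{uv}(k_u,k_v))_{uv}\bigr).
\]
For $W\subset V$, let $\Xi_W(\lambda)$ be the sum of $\prod_{B\in X}w(B)$ over all families $X$ of disjoint polymers in $W$. Expanding $\prod(1+(e^{J_{uv}}-1))$ and grouping by components shows that
\begin{equation}\label{eq:Xi}
\Xi_W(1)=\sum_{(k_v)_{v\in W}}\ \prod_{v\in W}\nu_v(k_v)\prod_{uv\in E(W)}e^{J_{uv}},\qquad Z_N(z)=h^ne^{C_0}\,\Xi_V(1)\prod_{v\in V}\Pi_v .
\end{equation}

We need a tree-graph identity in the manner of Penrose \cite{Penrose}.

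\begin{lem}\label{lem:tree}
Let $B$ be a polymer, and let $o\in B$. Then
\[
\Conn_B(J)=\sum_T\ \prod_{uv\in T}J_{uv}\int_{[0,1]^B}\exp\Bigl(\sum_{uv\in E(B)}s_{uv}J_{uv}\Bigr)\prod_{v\in B}ds_v,
\]
where $T$ ranges over the spanning trees of $(B,E(B))$, rooted at $o$. Here $s_{uv}$ is $1$ if $u$ and $v$ have equal depth in $T$, it is $s_v$ if $v$ is exactly one level deeper than $u$, and it is $0$ if the depths differ by more than one.
\end{lem}

\begin{proof}
Group the sets $E'$ according to the distances from $o$ in $(B,E')$. For given distances, an edge inside a level is optional, and it contributes $e^{J_{uv}}$. An edge that skips a level is absent. Each $v\ne o$ has a nonempty set of edges to the preceding level. These contribute $e^{Y}-1=Y\int_0^1e^{s_vY}ds_v$, where $Y$ is the sum of $J_{uv}$ over the neighbors $u$ in that level. Expanding the factors $Y$ selects a parent for each $v\ne o$, and each spanning tree arises exactly once.
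\end{proof}

Next, we verify a convergence condition of Koteck\'y--Preiss type (see \cite{KP}). The proof uses the cancellation \eqref{eq:center} before taking absolute values. Let $\lambda_0:=e^{c/32}$.

\begin{lem}\label{lem:KP}
If $|z|\le z_0$ and $|\lambda|\le\lambda_0$, then $\sum_{B\ni o}|w(B)|e^{2|B|}\le1$ for every $o\in V$.
\end{lem}

\begin{proof}
Let $\upsilon_v$ be the uniform distribution on $\{0,\ldots,N_v-1\}$. Write $\nu_v=\upsilon_v+(\nu_v-\upsilon_v)$, expand $w(B)$, and consider the term in which exactly the vertices of $S\subset B$ receive $\upsilon_v$. Multiply each $J_{uv}$ by $\xi_u\xi_v$, where $\xi_v$ is a complex variable for $v\in S$, and $\xi_v:=1$ otherwise. The term becomes an entire function of $(\xi_v)_{v\in S}$.

Let $v\in S$. The part of degree $0$ in $\xi_v$ vanishes, because $v$ meets an edge of every connected $(B,E')$. The part of degree $1$ is linear in $\eta_{v,k_v}$, and $\ell_v=1$ on the support of $\upsilon_v$, so it vanishes by \eqref{eq:center}. Divide by $\prod_{v\in S}\xi_v^2$ and apply the maximum principle. The modulus of our term is then at most $R^{-2|S|}$ times the maximum modulus of the function on the torus $|\xi_v|=R$ $(v\in S)$.

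On this torus, Lemma \ref{lem:est}(ii) and $\lambda_0\le5/4$ give
\[
\sum_{uv\in E(B)}|\lambda\xi_u\xi_vJ_{uv}|\le\frac54\sum_{v\in B}\Bigl(R^2c+\frac12U_v\Bigr)\le\sum_{v\in B}\Bigl(1+\frac58U_v\Bigr).
\]
By Lemma \ref{lem:est}(i), $\ell_v\le2+4U_v/c$, so $|\lambda|^{\ell_v}\le2e^{U_v/8}$. Let $\mu_v$ be the measure on pairs $(k,\xi)$ that has mass $R^{-2}\upsilon_v(k)$ at $(k,R)$ and mass $|\nu_v(k)-\upsilon_v(k)|$ at $(k,1)$. Using Lemma \ref{lem:tree} and summing over $S$, we get
\begin{equation}\label{eq:treebound}
|w(B)|e^{2|B|}\le\sum_T\int\prod_{uv\in T}\tfrac54\xi_u\xi_v|J_{uv}|\ \prod_{v\in B}2e^{3}e^{3U_v/4}\,d\mu_v .
\end{equation}
By Lemma \ref{lem:est}(i) and (iv), the $k$-marginal of $\xi e^{7U_v/8}\mu_v$ meets the hypothesis of Lemma \ref{lem:est}(iii), with $M=4/R$.

For $(k,\xi)$ in the support of $\mu_v$, let $\Omega^j_v(k,\xi)$ be the sum of the integrals in \eqref{eq:treebound} over all subtrees of $G$ that are rooted at $v$ and have height at most $j$. In this sum, the root is held at $(k,\xi)$, and its vertex factor is omitted. We claim that $\Omega_v^j\le e^{(1+U_v)/8}$. Certainly $\Omega^0_v=1$. Ignoring the disjointness of the branches at $v$, we get inductively
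\[
\log\Omega_v^{j+1}(k,\xi)\le\sum_{u\sim v}\int\tfrac52e^{25/8}\,\xi\,\xi_u\,|J_{vu}|\,e^{7U_u/8}\,d\mu_u\le\frac{20e^{25/8}}{R}\,\xi\max\{c,U_v(k)\}.
\]
If $\xi=R$, then $k<N_v$, and $\xi\max\{c,U_v(k)\}=Rc\le1$. So in both cases $\xi\max\{c,U_v(k)\}\le1+U_v(k)$. As $20e^{25/8}<R/8$, the claim follows. Integrating over the root $o$ bounds the sum in the lemma by $2e^{25/8}\cdot4/R<1$.
\end{proof}

We expand ratios of the $\Xi_W$ in layers, as in Cartier and Foata \cite{CF}. Let $A\subset W$. A \emph{stack on $A$} is a finite, possibly empty, sequence $X_1,X_2,\ldots$ of nonempty families of disjoint polymers in $W$, such that every polymer of $X_r$ meets $V_{r-1}$. Here $V_0:=A$ and $V_r:=\bigcup X_r$. The \emph{weight} of the stack is $\prod_r\prod_{B\in X_r}(-w(B))$.

\begin{lem}\label{lem:stack}
Let $|z|\le z_0$ and $|\lambda|\le\lambda_0$. Then $\Xi_W\ne0$, and $\Xi_{W\setminus A}/\Xi_W$ is the sum of the weights of the stacks on $A$. The moduli of these weights total at most $e^{|A|}$. Moreover, $|\Xi_{W\setminus\{v\}}/\Xi_W|\ge1/2$ for $v\in W$.
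\end{lem}

\begin{proof}
Let $X$ range over the families, including the empty one, of disjoint polymers in $W$ that all meet $A$. Inclusion--exclusion and Lemma \ref{lem:KP} give, respectively,
\[
\Xi_{W\setminus A}=\sum_X\Xi_{W\setminus\bigcup X}\prod_{B\in X}(-w(B)),\qquad\sum_X\prod_{B\in X}|w(B)|e^{2|B|}\le e^{|A|}.
\]
By the inequality and induction on the maximum length, the sum of $|\text{weight}|\cdot e^{\text{length}}$ over the stacks on $A$ is at most $e^{|A|}$. Iterate the identity $r$ times. We get $\Xi_W$ times the total weight of the stacks of length less than $r$, plus a remainder of modulus at most $e^{|A|-r}\max_{W'\subset W}|\Xi_{W'}|$. So $\Xi_{W\setminus A}$ equals $\Xi_W$ times the total weight of all stacks. For $A=W$, the left side is $1$, and hence $\Xi_W\ne0$. Finally,
\[
\left|\frac{\Xi_W}{\Xi_{W\setminus\{v\}}}\right|=\biggl|1+\sum_{v\in B\subset W}w(B)\frac{\Xi_{W\setminus B}}{\Xi_{W\setminus\{v\}}}\biggr|\le1+\sum_{B\ni v}|w(B)|e^{|B|}\le2.\qedhere
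\]
\end{proof}

\begin{cor}\label{cor:region}
There is an open neighborhood of $[0,1]$ in $\mathbb{C}$, independent of $G$, on which $Z$ has no zero.
\end{cor}

\begin{proof}
By \eqref{eq:Xi} and Lemma \ref{lem:stack}, no $Z_N$ vanishes in $|z|<z_0$. These polynomials have degree at most $n$, and they converge to $Z$ on $[0,1]$ by Lemma \ref{lem:grid}. So they converge locally uniformly on $\mathbb{C}$. As $Z(0)>0$, Hurwitz's theorem shows that $Z$ has no zero in $|z|<z_0$. Now apply Theorem \ref{thm:zeros} with $\zeta:=z_0/2$.
\end{proof}

\section{Constant terms}\label{sec:ct}

Fix a rational $z\in[0,z_0]$, a set $W\subset V$, and a vertex $v_0\in W$. Our goal is to approximate $\rho(1)$, where $\rho(\lambda):=\Xi_{W\setminus\{v_0\}}(\lambda)/\Xi_W(\lambda)$. It is enough to know the Taylor series of $\rho$ up to a logarithmic order $K$. However, as many as $n^{\Omega(K)}$ stacks can contribute, so we cannot list them.

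A sum over trees of walks in $G$ is easy to calculate recursively. Such a sum does not notice repeated vertices, nor edges between different branches. We record both by auxiliary variables, in such a way that $\rho$ becomes the constant term of a Laurent polynomial whose coefficients total only $e^{O(K)}$ in absolute value. A constant term of this kind can be approximated deterministically.

The first ingredient detects repetitions.

\begin{lem}\label{lem:abel}
With the convention $0^0=1$, let
\[
\phi(\alpha):=\sum_{i=0}^K\frac{(1-i)^{i-1}}{i!}\Bigl(\frac\alpha3\Bigr)^{i-1}.
\]
For $1\le q\le K$, the constant term of $\phi^q$ is $[q=1]$. The coefficients of $\phi$ total at most $32$ in absolute value.
\end{lem}

\begin{proof}
Let $y(x)$ be the power series with $y=xe^{-y}$. By Lagrange inversion, the coefficient of $x^i$ in $e^{qy}$ is $q(q-i)^{i-1}/i!$. So $x\phi(3x)$ agrees with $e^{y}$ through degree $K$. The constant term of $\phi^q$ is therefore the coefficient of $x^q$ in $e^{qy}$, which is $[q=1]$. The total is at most $3\sum_{i\ge0}(e/3)^i<32$.
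\end{proof}

The second ingredient separates the two ends of an edge. For $u\in V$, divide $\{1,\ldots,N^2\}$ into consecutive blocks of length $N_u$. Let $\cH_u$ be the corresponding Haar basis. It consists of the indicator vectors of the blocks and, for each dyadic subinterval of a block having length at least $2$, the vector that is $+1$ on the left half of the subinterval, $-1$ on the right half, and $0$ elsewhere.

\begin{lem}\label{lem:haar}
There are explicit rationals $Q_{u,\chi}(k)$ and $P_{v,u,\chi}(k)$, for $\chi\in\cH_u$ and $v\to u$, such that
\[
J_{vu}(k,k')=\sum_{\chi\in\cH_u}P_{v,u,\chi}(k)\,Q_{u,\chi}(k'),
\]
\[
|Q_{u,\chi}(k)|\le\frac12,\qquad\sum_{\chi\in\cH_u}|Q_{u,\chi}(k)|\le3\ell_u(k),\qquad\sum_{u:\,v\to u}\ \sum_{\chi\in\cH_u}|P_{v,u,\chi}(k)|\le\ell_v(k).
\]
\end{lem}

\begin{proof}
If the support of $\chi$ has size $N_u2^{-q}$, put
\[
Q_{u,\chi}(k):=\Bigl(\frac32\Bigr)^q\frac{\langle\eta_{u,k},\chi\rangle}{2N_u},\qquad P_{v,u,\chi}(k):=2\sigma_u\Bigl(\frac23\Bigr)^q\frac{\langle\eta_{v,k},\chi\rangle}{N_u2^{-q}} .
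\]
The identity is Parseval's formula, and $|Q_{u,\chi}|\le\frac12(3/4)^q$.

Each vector $\eta$ is a difference of two nondecreasing sequences in $[0,1]$. So, for fixed $q$, the sum of $|\langle\eta,\chi\rangle|$ over the $\pm1$ vectors $\chi$ is at most $N_u2^{-q}$. Over all $q$, these vectors contribute at most $2$ to $\sum_\chi|Q_{u,\chi}|$, and at most $6\sigma_u$ to $\sum_\chi|P_{v,u,\chi}|$. Because $\|\eta_{v,k}\|_1\le N_v\ell_v(k)$, the block indicators contribute at most $\ell_u(k)/2$ and $2\sigma_v\ell_v(k)$, respectively. Finally, $\sigma_u\le\sigma_v$, and fewer than $a_v$ edges leave $v$. So the last sum in the lemma is at most $8c\,\ell_v(k)$.
\end{proof}

From here on, we calculate modulo $\lambda^{K+1}$, and all vertices are taken from $W$. A \emph{node} is a tuple $x=(v,k,r,o,j)$, with $v,o\in W$, $0\le k<N^2$, $1\le r\le K$ and $0\le j\le K$. It stands for the vertex $v$, with value $k$, lying at depth $j$ in a spanning tree with root $o$ of a polymer in layer $r$.

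We use indeterminates $\alpha_{v,r}$, $\beta_{v,r}$, $\gamma^{r,o}_{v,j,\chi}$ and $\bar\gamma^{r,o}_{v,j,\chi}$, where $\chi\in\cH_v$, $0\le r\le K$ and $-1\le j\le K+1$. For a node $x=(v,k,r,o,j)$, define
\begin{align*}
\Out_x(s)&:=\exp\Bigl(\lambda\sum_{u:\,v\to u}\ \sum_{\chi\in\cH_u}P_{v,u,\chi}(k)\bigl(s\gamma^{r,o}_{u,j-1,\chi}+\gamma^{r,o}_{u,j,\chi}+\bar\gamma^{r,o}_{u,j+1,\chi}\bigr)\Bigr),\\
\In_x(s)&:=\prod_{\chi\in\cH_v}\Bigl(\sum_{i=0}^K\bigl(Q_{v,\chi}(k)/\gamma^{r,o}_{v,j,\chi}\bigr)^i\Bigr)\Bigl(\sum_{i=0}^K\bigl(sQ_{v,\chi}(k)/\bar\gamma^{r,o}_{v,j,\chi}\bigr)^i\Bigr),\\
L_x&:=\nu_v(k)\lambda^{\ell_v(k)}\,\phi(\alpha_{v,r})\,\bigl(1+\beta_{v,r}^{-1}\bigr)\bigl(1-[v<o]\beta_{v,r-1}\bigr)\int_0^1\Out_x(s)\In_x(s)\,ds .
\end{align*}
Then define $\Theta_x$ by downward recursion on $r$ and $j$, taking it to be $0$ when $r>K$ or $j>K$:
\begin{equation}\label{eq:Theta}
\begin{split}
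Y_x&:=\lambda\sum_{u\sim v}\sum_{k'}J_{vu}(k,k')\,\Theta_{(u,k',r,o,j+1)},\\
\Theta_x&:=L_x\,\bigl(\exp(Y_x)-[j=0]\bigr)\Bigl(1-\sum_{k'}\Theta_{(v,k',r+1,v,0)}\Bigr).
\end{split}
\end{equation}
Finally, let
\[
\Phi:=1-\sum_k\Theta_{(v_0,k,1,v_0,0)}.
\]

\begin{lem}\label{lem:CT}
The constant term of $\Phi$ with respect to all of the $\alpha,\beta,\gamma,\bar\gamma$ is $\rho(\lambda)$, modulo $\lambda^{K+1}$.
\end{lem}

\begin{proof}
Unfolding \eqref{eq:Theta} writes $\Phi-1$ as a sum over rooted trees of nodes. A node $(v,k,r,o,j)$ has any number of children of the form $(u,k',r,o,j+1)$ with $u\sim v$, and it has at least one such child if $j=0$. It also has at most one child of the form $(v,k',r+1,v,0)$. Each node with $j=0$ carries a sign $-1$. Because $\lambda$ divides every $L_x$, only trees with at most $K$ nodes matter. We take the constant term of each tree in three steps.

\emph{The variables $\alpha$.} By Lemma \ref{lem:abel}, a tree is annihilated if some pair $(v,r)$ occurs at two of its nodes. Otherwise, the factors $\phi$ are replaced by $1$. In a surviving tree, the children of a node are distinct, so the factorials in $\exp(Y_x)$ cancel against the orderings of the children. If a pair $(r,o)$ occurs, then its nodes descend from a single node of depth $0$. They form a spanning tree, rooted at $o$, of a polymer $B$, and $j$ is the depth in this spanning tree. The polymers of layer $r$ are disjoint, and each has its root in $V_{r-1}$. Thus the surviving trees correspond bijectively to the nonempty stacks on $\{v_0\}$ in which each $B\in X_r$ is equipped with a root $o\in B\cap V_{r-1}$, a spanning tree, and values $(k_v)_{v\in B}$.

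\emph{The variables $\beta$.} A variable $\beta=\beta_{v,r-1}$ now occurs in at most one factor $1+\beta^{-1}$ and in at most one factor $1-\beta$. The constant term is $0$ if both occur, and it is $1$ otherwise. For $r\ge2$, both occur exactly when $v\in V_{r-1}$ and $v$ lies in a polymer of layer $r$ whose root exceeds $v$. For $r=1$, the only possible root is $v_0$. So exactly one root survives for each polymer, namely $o=\min(B\cap V_{r-1})$.

\emph{The variables $\gamma$ and $\bar\gamma$.} The product of the factors $\Out_x$ is a polynomial of degree at most $K$ in these variables. For a polynomial $f$ of degree at most $K$, the constant term of $f(\gamma)\sum_{i=0}^K(Q/\gamma)^i$ is $f(Q)$. Hence, if a node $(u,k_u,r,o,j)$ is present, with integration variable $s_u$, then taking the constant term substitutes
\[
\gamma^{r,o}_{u,j,\chi}\mapsto Q_{u,\chi}(k_u),\qquad\bar\gamma^{r,o}_{u,j,\chi}\mapsto s_uQ_{u,\chi}(k_u).
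\]
If no such node is present, it substitutes $0$. By Lemma \ref{lem:haar}, the factors $\Out_x$ of a polymer $B$ become $\exp(\lambda\sum_{uv\in E(B)}s_{uv}J_{uv})$, with $s_{uv}$ as in Lemma \ref{lem:tree}.

By that lemma, summing over the spanning trees and values of $B$ gives $-w(B)$. Lemma \ref{lem:stack} completes the proof.
\end{proof}

Let $\Phi_1$ be the Laurent polynomial obtained by setting $\lambda=1$ in $\Phi$, after truncation at degree $K$.

\begin{lem}\label{lem:norm}
The coefficients of $\Phi_1$ total at most $3e^{22K}$ in absolute value.
\end{lem}

\begin{proof}
Let $\|\cdot\|$ be the sum of the absolute values of all coefficients, where a term of degree $i$ in $\lambda$ is weighted by $e^{-22i}$. This norm is submultiplicative. Write $\ell:=\ell_v(k)\ge1$. By Lemma \ref{lem:haar}, and because $1/(1-q)\le e^{2q}$ for $q\in[0,\frac12]$, we have $\|\Out_x(s)\|\le e^{3\ell}$ and $\|\In_x(s)\|\le e^{12\ell}$ for $s\in[0,1]$. Therefore
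\[
\|L_x\|\le128e^{-7\ell}\nu_v(k)\le128e^{-7}\nu_v(k).
\]

We show by downward induction that $\|\Theta_x\|\le\nu_v(k)e^{U_v(k)/2}$. By Lemma \ref{lem:est}(i) and (iv), the measures $\nu_ue^{U_u/2}$ meet the hypothesis of Lemma \ref{lem:est}(iii), with $M=2$. So the last factor of $\Theta_x$ has norm at most $3$, and
\[
\|Y_x\|\le4e^{-22}\max\{c,U_v(k)\}\le(1+U_v(k))/2 .
\]
As $3\cdot128e^{-7}e^{1/2}<1$, the induction goes through. Hence $\|\Phi\|\le3$.
\end{proof}

To extract the constant term, we use a substitution of the kind that Klivans and Spielman \cite{KS} use for identity testing.

\begin{thm}\label{thm:small}
Given $G$ and rationals $z\in[0,z_0]$ and $\delta\in(0,1)$, we can deterministically calculate $\log Z(z)$ to within $\delta$, in time polynomial in $n$, $1/\delta$ and the bit length of $z$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:grid}, we can choose $N=O(n^2/\delta)$ so that $|\log Z_N(z)-\log Z(z)|\le\delta/2$. By \eqref{eq:Xi}, it remains to approximate $\log\Xi_V(1)$. This is minus the sum of the $n$ numbers $\log\rho(1)$ for $W=\{1,\ldots,v_0\}$, $v_0\in V$. Each $\rho(1)$ is positive by \eqref{eq:Xi}, and so it is at least $1/2$ by Lemma \ref{lem:stack}. Thus it suffices to find each $\rho(1)$ to within $2\delta'$, where $\delta':=\delta/(40n)$.

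By Lemma \ref{lem:stack}, $\rho$ is analytic, with $|\rho|\le e$, on $|\lambda|\le\lambda_0$. By Cauchy's estimates and Lemma \ref{lem:CT}, the constant term of $\Phi_1$ is within $e\lambda_0^{-K}/(\lambda_0-1)$ of $\rho(1)$. We choose $K=O(\log(1/\delta'))$ to make this at most $\delta'$.

Number the indeterminates of $\Phi_1$ from $1$ to $I$, and note that $I$ is polynomial in $n/\delta$. Every exponent in $\Phi_1$ has absolute value at most $K^2$. By trial division, find the least prime
\[
p>\max\{K^2,\ 3e^{22K}I/\delta'\}.
\]
It too is polynomial in $n/\delta$. For each $b\in\{0,\ldots,p-1\}$, map the $i$-th indeterminate to the unit $\omega^{b^i}$ of the ring $\mathbb{Q}[\omega]/(\omega^p-1)$. Take the coefficient of $\omega^0$ in the image of $\Phi_1$, and average over $b$. A monomial with exponent vector $(q_i)\ne0$ is counted only when $\sum_iq_ib^i\equiv0\pmod p$, and this happens for at most $I$ values of $b$. By Lemma \ref{lem:norm}, the average is within $\delta'$ of the constant term of $\Phi_1$.

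We never expand $\Phi$ itself. For each $b$, we run \eqref{eq:Theta} in the ring $\mathbb{Q}[\lambda,\omega]/(\lambda^{K+1},\omega^p-1)$, which has dimension $(K+1)p$. There are polynomially many nodes, and each exponential is a sum of $K+1$ terms. The integrand in $L_x$ is a polynomial in $s$ of degree at most $K(N^2+1)$, which we integrate exactly. So the number of arithmetic operations is polynomial.

It remains to bound the bit lengths. The images of the $L_x$ and the numbers $J_{vu}(k,k')$ have polynomial bit length, and hence they have a common denominator of polynomial bit length. Each of them is accompanied by a factor $\lambda$. So every quantity in \eqref{eq:Theta} is a polynomial of degree at most $K$ in them, with coefficients whose denominators divide $K!$. This bounds the denominators. The estimates in the proof of Lemma \ref{lem:norm}, with $U_v\le nN$, bound the magnitudes.
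\end{proof}

\section{Interpolation}\label{sec:interp}

We now know $\log Z$ near $0$, and we know that it is analytic around $[0,1]$. Following Barvinok \cite[\S2.2]{Barvinok}, we move to a disc.

\begin{lem}\label{lem:disc}
There are a rational $\varrho\in(0,1)$ and a polynomial $\varphi$ with nonnegative rational coefficients, both independent of $G$, such that $\varphi(0)=0$, $\varphi(1)=1$, $\varphi(\varrho)\le z_0$, and $Z(\varphi(x))\ne0$ for $|x|\le1+4\varrho$.
\end{lem}

\begin{proof}
For $L>0$, the function $-L^{-1}\log(1-(1-e^{-L})x)$ is analytic on the closed unit disc, has nonnegative Taylor coefficients, and fixes $0$ and $1$. On that disc, its real part lies in $[-1/L,1]$, and its imaginary part lies in $[-2/L,2/L]$. So, for large $L$, it maps the disc into the neighborhood of Corollary \ref{cor:region}. Truncate its Taylor series, approximate the nonzero coefficients by positive rationals, and divide by the value at $1$. If this is done accurately enough, the resulting polynomial $\varphi$ also maps the closed unit disc into the neighborhood. By compactness, every small enough $\varrho$ works.
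\end{proof}

Together, Lemma \ref{lem:disc} and Theorems \ref{thm:LS} and \ref{thm:small} yield our main result.

\begin{thm}\label{thm:main}
There is a deterministic algorithm that, given any simple graph $G$ on $n$ vertices and a rational $\eps\in(0,1)$, calculates $\vol(\scrQ(G))$, $\vol(\scrO(G))$ and $\ext(G)$, each to within a factor $1\pm\eps$, in time polynomial in $n$ and $1/\eps$.
\end{thm}

\begin{proof}
Let $f(x):=\log Z(\varphi(x))$, using the branch that is real at $0$. Then $f(1)=\log\vol(\scrO(G))$. By Theorem \ref{thm:LS}, it suffices to find $f(1)$ to within $\eps/4$.

The polynomial $Z\circ\varphi$ has degree $O(n)$, and it has no root in $|x|\le1+4\varrho$. Factoring it shows that $|f(x)-f(0)|=O(n)$ for $|x|\le1+3\varrho$. For an integer $M\ge1$, let $x_i:=\varrho i/M$ for $0\le i\le M$, and let $f_M$ be the polynomial of degree at most $M$ that agrees with $f$ at these points. Hermite's remainder formula gives
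\[
|f(1)-f_M(1)|=\frac1{2\pi}\left|\oint_{|x|=1+3\varrho}\frac{f(x)-f(0)}{x-1}\prod_{i=0}^M\frac{1-x_i}{x-x_i}\,dx\right|=O\bigl(n(1+2\varrho)^{-M}\bigr).
\]
This is at most $\eps/8$ for some $M=O(\log(2n/\eps))$.

By Lagrange's formula, $f_M(1)$ is a linear combination of the $f(x_i)$. Its coefficients are explicit rationals whose absolute values total at most
\[
\Bigl(\frac M\varrho\Bigr)^M\sum_{i=0}^M\frac1{i!\,(M-i)!}\le\Bigl(\frac{2e}\varrho\Bigr)^M .
\]
So we need each $f(x_i)$ only to within $\delta:=(\eps/8)(\varrho/6)^M$, and $1/\delta$ is polynomial in $n/\eps$. Each $\varphi(x_i)$ is a rational in $[0,z_0]$ of bit length $O(\log 2M)$. Hence Theorem \ref{thm:small} supplies these values.
\end{proof}

The dependence on $\eps$ cannot be made polynomial in $\log(1/\eps)$ unless every \#P function can be calculated in polynomial time. Indeed, $\ext(G)$ is an integer not exceeding $d!$. So taking $\eps=1/(3\,d!)$ determines it exactly, and that problem is \#P-complete by \cite{DP}.

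\section{Future work}\label{sec:future}

We have made no attempt to economize on constants, and the exponent in Theorem \ref{thm:main} is far too large for computation. Much of the loss comes from the small radius $z_0$ and the thin zero-free region that results. It would be valuable to have a deterministic algorithm with a modest exponent, perhaps based directly on the recursion \eqref{eq:rec}.

For a general poset of height two, the edges in $H$ become hyperedges. Our proofs use the pairwise form of $H$, both in \eqref{eq:rec} and in \eqref{eq:split}, and we leave open whether Theorem \ref{thm:main} extends to all such posets.

Finally, to compare relaxations on a given graph, one also wants the volume that remains of $\scrQ(G)$ after adding triangle or odd-cycle inequalities. Lee \cite{Lee} calculates the odd-cycle volume exactly for series-parallel graphs. For other graphs, the fiber over $x$ is in general no longer a box, and a deterministic approximation scheme would need a different starting point from that of \S\ref{sec:order}.

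\end{document}
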